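\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{tikz}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{theoremA}{Theorem}
\renewcommand{\thetheoremA}{\Alph{theoremA}}

\begin{document}

\begin{frontmatter}

\title{Connecting Double Traversals\\ in Non-Rectangular Warehouses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a rectangular warehouse, an order picker never needs to walk a stretch of aisle twice in order to link two pieces of cross-aisle travel. Some other warehouses do require such connecting double traversals, and we ask what makes the difference. For any layout with disjoint aisles and positive symmetric lengths, we prove that the shortest routes with the fewest aisle visits avoid them for every pick list if and only if every two locations are joined by a shortest path that travels along aisles only at its start and end. If shortest paths are unique, no tie-breaking rule is needed. The condition holds on every convex polygonal floor with a perimeter walkway, parallel wall-to-wall aisles and straight wall-to-wall cross-aisles, which may be slanted and may cross. More generally, if the floor lies between a front and a back wall, and there are $r$ reflex corners and interior cross-aisle ends, all on aisles, then $r$ connecting double traversals suffice. This bound is attained for every $r$.
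\end{abstract}

\begin{keyword}
Warehousing \sep Picker routing \sep Tour subgraphs \sep Non-rectangular layouts
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

A picker who leaves a depot, collects the items of an order and returns should do so along a shortest closed walk. Ratliff and Rosenthal \cite{rr} computed such a walk by dynamic programming in single-block warehouses, and their method was carried over to two blocks \cite{rdk} and to any number of blocks \cite{pcc}. One of the choices these algorithms examine is to traverse a subaisle twice. Revenant et al.\ \cite{rcc} proved that this choice can be discarded in a rectangular single-block warehouse, and gave a non-rectangular warehouse where it cannot. Dunn et al.\ \cite{dunn} showed that rectangular warehouses with any number of blocks need no \emph{connecting} double traversal, that is, none with cross-aisle travel at both ends. It was then shown that the cross-aisle travel determines the aisle travel \cite{vertical}, that boundary subaisles need no double traversal when at least two aisles are non-empty \cite{boundary}, and that stages of the dynamic programs can be merged \cite{modified}. These results all assume a rectangular layout. The proof in \cite{dunn} moves edges from one side of a rectangle to the opposite side, which in general changes the length once a cross-aisle is slanted.

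In this letter, we ask which layouts need connecting double traversals. Our first result reduces the question, up to the handling of ties, to pick lists of two locations. It applies to arbitrary lengths and arbitrary networks of cross-aisles, and it gives a short proof of the theorem of \cite{dunn} together with an extension to several floors. Our second result shows that, with parallel aisles and straight wall-to-wall cross-aisles, the relevant property of the floor is convexity. This covers trapezoidal floors, diagonal cross-aisles, and the flying-V design \cite{gm} when its arms are straight and start on the front wall (Figure~\ref{fig:convex}). Each reflex corner or interior cross-aisle end, provided it lies on an aisle, accounts for at most one connecting double traversal, and this is best possible (Figure~\ref{fig:zigzag}).

We model a \emph{layout} as a finite connected undirected graph $G$ with positive edge lengths, together with vertex-disjoint paths in $G$ called \emph{aisles}. The edges outside the aisles are \emph{cross edges}. The vertices on aisles are \emph{locations}, and a location incident to a cross edge is an \emph{intersection}. A \emph{pick list} $P$ is a nonempty set of locations, one of which is the depot. A \emph{route} is a closed walk through all of $P$, and it is \emph{minimal} if no route is shorter. Section~\ref{sec:pre} gives the remaining definitions and states the results, which are proved in Section~\ref{sec:proofs}.

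\begin{figure}[ht]
\centering
\begin{minipage}[t]{0.46\textwidth}
\centering
\begin{tikzpicture}[scale=0.8]
\foreach \x/\h in {1/3, 2/3.5, 3/4, 4/3.667, 5/3.333}
  \draw[gray] (\x,0) -- (\x,\h);
\draw[thick] (0,0) -- (6,0) -- (6,3) -- (3,4) -- (0,2.5) -- cycle;
\draw[thick] (0,2) -- (3,0) -- (6,2.4);
\draw[thick] (0,0.6) -- (5,3.333);
\end{tikzpicture}
\caption{A layout that needs no connecting double edge.}
\label{fig:convex}
\end{minipage}\hfill
\begin{minipage}[t]{0.5\textwidth}
\centering
\begin{tikzpicture}[scale=1.35]
\draw[gray] (0,1) -- (1.5,-0.5) -- (2,1) -- (3.5,-0.5) -- (4,1) -- (4,1.3)
 -- (3,0.3) -- (2.5,1.8) -- (1,0.3) -- (0.5,1.8) -- (0,1.3) -- cycle;
\draw[thick,double] (0,1) -- (1,0) -- (1,0.3) -- (2,1.3) -- (2,1)
 -- (3,0) -- (3,0.3) -- (4,1.3);
\foreach \x/\y in {1/0.3, 2/1, 3/0.3} \fill[red] (\x,\y) circle (0.055);
\node[left] at (0,1) {$p$};
\node[right] at (4,1.3) {$q$};
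\end{tikzpicture}
\caption{Three bends (dots) force three connecting double edges.}
\label{fig:zigzag}
\end{minipage}
\end{figure}

\section{Prerequisites}
\label{sec:pre}

The edges of a route, counted with multiplicity, form its \emph{tour subgraph}. Euler's theorem gives the usual description of these multigraphs.

\begin{theoremA}[see \cite{rr}]
\label{thm:euler}
A multigraph made of copies of edges of $G$ is a tour subgraph exactly when it contains $P$, is connected, and has no vertex of odd degree.
\end{theoremA}

A path is \emph{doubled} in a tour subgraph $T$ if each of its edges appears twice in $T$. A \emph{connecting double edge} is a doubled subpath of an aisle, of positive length, whose two ends meet cross edges of $T$ and whose inner vertices do not. In a rectangular warehouse this is the definition in \cite{dunn}.

A \emph{transit} of a path is a nonempty run of aisle edges that is immediately preceded and followed by cross edges. A path without transits is \emph{direct}. Thus a direct path travels along the aisle where it starts, then along cross edges, and then along the aisle where it ends. Any of the three parts may be empty.

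Every route can be written cyclically as
\begin{equation}
\label{eq:visits}
V_1H_1V_2H_2\cdots V_cH_c ,
\end{equation}
where each $V_t$ is a walk in one aisle (possibly a single location), each $H_t$ is a possibly empty walk of cross edges, and every point of $P$ lies on some $V_t$. We call the $V_t$ \emph{visits}, and the least possible $c$ is the number of visits of the route. A route is \emph{lean} if it is minimal and has the fewest visits among all minimal routes.

\begin{thm}
\label{thm:general}
For any layout, the following are equivalent:
\begin{enumerate}[(i)]
\item Every two locations are joined by a direct shortest path.
\item For every pick list, no lean route has a connecting double edge.
\item For every pick list of two locations, no lean route has a connecting double edge.
\end{enumerate}
These conditions imply
\begin{enumerate}
\item[(iv)] Every pick list has a minimal route with no connecting double edge.
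\end{enumerate}
If shortest paths between locations are unique, all four are equivalent.
\end{thm}

Condition (i) can be tested in polynomial time, since a shortest direct path is found by a shortest path computation with one layer for each of its three parts.

When there are ties, (iv) can hold without (i). Take a cycle of six unit edges whose aisles are two opposite edges and the two remaining vertices $p,q$. No path from $p$ to $q$ is direct. However, a route with a connecting double edge passes through both $p$ and $q$, so the cycle itself is at least as short.

Ties can be handled exactly in a \emph{single-block} layout, where the only cross edges join the front ends, and the back ends, of consecutive aisles.

\begin{prop}
\label{prop:single}
A single-block layout with arbitrary positive lengths fails (iv) if and only if some path consisting of a cross edge, a whole aisle and a cross edge is the unique shortest path between its ends.
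\end{prop}

We next describe layouts drawn in the plane. A \emph{floor} is a polygon
\[
F=\{(x,y): x_1\le x\le x_m,\ \varphi(x)\le y\le \psi(x)\},
\]
where the \emph{front wall} $\varphi$ and the \emph{back wall} $\psi$ are continuous and piecewise linear, with $\varphi<\psi$ on $(x_1,x_m)$. Aisle $i$ is the vertical chord of $F$ at $x_i$, where $x_1<\dots<x_m$. The \emph{cross-aisles} are finitely many non-vertical segments in $F$ whose union contains both walls. A \emph{bend} is a reflex corner of $F$, or an endpoint of a cross-aisle in the interior of $F$. If every bend lies on an aisle, we call the result a \emph{planar warehouse}. Its graph $G$ has Euclidean lengths, and has a vertex at every endpoint, every crossing and every storage position. There are no bends exactly when $F$ is convex and every cross-aisle has both ends on the boundary of $F$.

\begin{thm}
\label{thm:planar}
In a planar warehouse with $r$ bends, every pick list has a minimal route with at most $r$ connecting double edges, each of which ends at a bend. If $r=0$, then conditions (i)--(iv) all hold.
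\end{thm}

\begin{thm}
\label{thm:sharp}
\leavevmode
\begin{enumerate}[(a)]
\item For every $r\ge1$, some planar warehouse with $r$ bends has a pick list whose minimal routes all have $r$ connecting double edges.
\item On every non-convex floor there is a planar warehouse that fails (iv), although each of its cross-aisles has both ends on the boundary.
\end{enumerate}
\end{thm}

\section{Proofs}
\label{sec:proofs}

We start with two facts that hold in every layout. The first is standard \cite{rr}, and is the redundancy argument of \cite{dunn}.

\begin{lem}
\label{lem:bridge}
No edge appears more than twice in a minimal tour subgraph. If an edge appears twice, then deleting both copies separates its ends.
\end{lem}

\begin{proof}
Otherwise, deleting two copies of the edge preserves the conditions of Theorem~\ref{thm:euler} and reduces the length.
\end{proof}

The transformation in \cite{dunn} reroutes one copy of a double edge together with one adjacent cross edge. The second fact frees a cross edge at each end and allows any replacement.

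\begin{lem}
\label{lem:free}
Let $T$ be a minimal tour subgraph, let $S$ be a doubled subpath of an aisle from $b$ to $a\ne b$, and let $e$ and $e'$ be cross edges of $T$ at $b$ and $a$. Then $T$ contains a walk $Q=HSH'$ between two locations such that:
\begin{enumerate}[(a)]
\item $H$ ends with $e$, $H'$ begins with $e'$, both consist of cross edges, and neither has a location as an inner vertex;
\item replacing $Q$ by any walk with the same ends gives a tour subgraph.
\end{enumerate}
In particular, $Q$ is a shortest path.
\end{lem}

\begin{proof}
Delete both copies of every edge of $S$. By Lemma~\ref{lem:bridge}, the vertices of $S$ now lie in different components. All degrees are even, so the component of $b$ stays connected without one copy of $e$, and the component of $a$ stays connected without one copy of $e'$.

Hence $T$ remains connected when one copy of the walk $eSe'$ is removed, and the two ends of this walk are then the only odd vertices. An Euler trail $R$ between them passes through every vertex of $T$. The part $R'$ of $R$ from its first location to its last location therefore contains $P$. The two remaining parts of $R$ consist of cross edges, and together with $eSe'$ they form a walk $Q$ satisfying (a). Any walk joining the ends of $Q$ closes $R'$ to a route, which proves (b).
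\end{proof}

\subsection{Arbitrary layouts}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Condition (ii) clearly implies (iii) and (iv).

\medskip\noindent\emph{Part 1: (i) implies (ii).}
Let $W$ be a lean route, written as in \eqref{eq:visits} with $c$ least. Suppose that $W$ has a connecting double edge $S$ from $b$ to $a$. Every $H_t$ is nonempty, because $W$ has cross edges and two visits with nothing between them could be merged. The inner vertices of $S$ meet no other edges of $W$, so by Lemma~\ref{lem:bridge},
\[
W=B\,S\,A\,\overline S ,
\]
where $\overline S$ is the reverse of $S$, and $A$ and $B$ are closed walks at $a$ and $b$. Both $A$ and $B$ contain cross edges. Thus $S$ and $\overline S$ lie in two different visits $V$ and $V'$.

Write $A=\alpha A^\circ\alpha'$, where $A^\circ$ begins and ends with a cross edge, $\alpha$ belongs to $V$, and $\alpha'$ belongs to $V'$. We claim that $\alpha$ or $\alpha'$ has no edges. If not, $A$ begins and ends with the only aisle edge at $a$ outside $S$. By Lemma~\ref{lem:bridge}, $A$ does not return to $a$ between these two uses of the edge. Then $W$ has no cross edge at $a$, a contradiction.

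Reversing $A$ exchanges $\alpha$ and $\alpha'$ between $V$ and $V'$, and reverses the visits inside $A^\circ$. It changes neither the length, nor the number of visits in the decomposition, nor the set of vertices that they cover. We may therefore assume that $A$ begins with a cross edge. In the same way, we may assume that $B$ ends with a cross edge.

Now $V=S$. Every vertex of $V$ lies on $V'$, so the other $c-1$ visits cover $P$. Let $H$ and $H'$ be the walks of cross edges just before and after $V$. Both ends of $HVH'$ are locations, so by (i) we can replace it with a direct shortest path. The initial and final aisle parts of this path can be appended to the adjacent visits. We obtain a route that is no longer than $W$ and has at most $c-1$ visits, although $W$ was lean.

\medskip\noindent\emph{Part 2: (iii) implies (i).}
Suppose that every shortest path from $p$ to $q$ has a transit, and let $P=\{p,q\}$. A minimal route consists of two shortest paths between $p$ and $q$. If they have $t_1$ and $t_2$ transits, then the route has exactly $2+t_1+t_2$ visits, because $p$, $q$ and the transits are separated from one another by cross edges. So walking out and back along a shortest path with the fewest transits is a lean route. Each transit of this path is a connecting double edge of the route, and (iii) fails.

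If the shortest path from $p$ to $q$ is unique, there is no other minimal tour subgraph, and (iv) fails as well. This proves the last assertion.
\end{proof}

It suffices to check (i) for intersections. Indeed, in any shortest path, the part from the first cross edge to the last joins two intersections, and replacing this part by a direct shortest path makes the whole path direct. With one floor, the following corollary is the theorem of \cite{dunn}.

\begin{cor}
Suppose that identical rectangular warehouses are stacked and joined by lifts. Each lift stands at a fixed point of a cross-aisle and serves every floor, and all lifts have the same travel lengths between floors. Then conditions (i)--(iv) hold, with the lift segments counted as cross edges.
\end{cor}

\begin{proof}
Let $p$ and $q$ be intersections, and let $d$ denote rectilinear distance in the floor plan. If $p$ and $q$ are on the same floor, one aisle followed by one cross-aisle gives a direct path of length $d(p,q)$, which is shortest. Otherwise a shortest path uses a lift, say at $z$. Its length is at least $d(p,z)+d(z,q)$ plus the lift distance between the two floors. A direct path attains this value: walk along the aisle of $p$ to the cross-aisle of $z$, follow it to $z$, take the lift, and reach $q$ in the corresponding way.
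\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:single}]
If such a path exists, its ends form a pick list whose only minimal tour subgraph is the doubled path, so (iv) fails.

Suppose that no such path exists. Given a pick list, choose a minimal tour subgraph $T$ that uses as many distinct edges of $G$ as possible. Assume that it has a connecting double edge $S$. Then $S$ is a whole aisle, with cross edges $e,e'$ of $T$ at its ends $b,a$.

Both $e$ and $e'$ appear twice. To see this, suppose that $e$ appears once, and consider the edges of $T$ strictly on the same side of $S$ as $e$. In the subgraph they form, $b$ is odd and no vertex other than $a$ and $b$ is odd. This subgraph then joins $b$ to $a$, contrary to Lemma~\ref{lem:bridge}. The argument for $e'$ is the same.

By Lemma~\ref{lem:free}, $Q=eSe'$ is a shortest path, and by assumption there is another shortest path $Q'$ with the same ends. Since $Q$ is doubled, Lemma~\ref{lem:bridge} shows that it is the only path in $T$ between its ends. Hence $Q'$ uses an edge outside $T$. Replacing one copy of $Q$ by $Q'$ gives a minimal tour subgraph with more distinct edges, a contradiction.
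\end{proof}

\subsection{Planar warehouses}

A \emph{strip} is the closed part of $F$ between two consecutive aisles. No bend lies strictly between these aisles, which gives the following property.
\begin{itemize}
\item[($*$)] Every strip $D$ is convex. If a cross edge lies in $D$, then the whole intersection of its line with $D$ belongs to $G$.
\end{itemize}

The \emph{moment} of a walk or tour subgraph is $\sum_i i\,\ell_i$, where $\ell_i$ is the length it travels in aisle $i$. The next lemma moves a transit toward the first aisle unless a bend prevents this. It is in the spirit of Eppstein and Hart \cite{eh}, who discard most lines of each parallel family when computing a shortest path in an arrangement of full lines.

\begin{lem}
\label{lem:slide}
Let $Q=HSH'$ be a shortest path between locations of a planar warehouse. Suppose that $S$ is a transit in aisle $i$, and that $H$ and $H'$ consist of cross edges and have no location as an inner vertex. Then $H$ and $H'$ lie on opposite sides of aisle $i$. If neither end of $S$ is a bend, then some shortest path with the same ends as $Q$ has smaller moment.
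\end{lem}

\begin{proof}
Aisles are straight, so a shortest path never returns to an aisle that it has left. The outer ends of $H$ and $H'$ therefore lie on aisles adjacent to aisle $i$, and on different ones. This proves the first claim.

Now suppose that neither end of $S$ is a bend. After reversing $Q$ and reflecting in a horizontal line if necessary, $H$ runs from a point $p$ on aisle $i-1$ to $b$, and $S$ runs upward from $b$ to $a$. Let $s$ be the slope of the last edge of $H$, and let $s'$ be the slope of the first edge of $H'$.

\medskip\noindent\emph{Case 1: $s\le s'$.}
We show that $s=s'$ and construct the required path. Let $D$ be the strip containing $H$, and let $L$ be the line through $a$ with slope $s'$. We identify non-vertical lines with affine functions of $x$.

\smallskip\noindent\emph{Step 1: A path above $H$.}
We first check that $L\cap D$ belongs to $G$. If $a$ is interior to $F$, the cross-aisle on which $H'$ starts does not end at $a$, so ($*$) applies. Otherwise $a$ lies on the back wall and is not a reflex corner. Then $s'\le\psi'(x_i+)\le\psi'(x_i-)$, so $L\ge\psi$ on $[x_{i-1},x_i]$, and $L\cap D$ is part of the wall.

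It follows that $H$ does not meet $L$, since a common point would give a straight shortcut to $a$. So $H$ lies strictly below $L$. The segment $pb$ then lies below $L$, and it is contained in $D$, which gives $L>\varphi$ on $[x_{i-1},x_i]$. Consequently the graph of
\[
\Gamma=\min\{L,\psi\}\qquad\text{on }[x_{i-1},x_i]
\]
is a path in $G$ from aisle $i-1$ to $a$, with no point of $H$ above it. The function $\Gamma$ is concave, is at most $L$, and equals $L$ at $x_i$. Hence its slope is at least $s'$ everywhere, and exceeds $s'$ wherever $\Gamma<L$.

\smallskip\noindent\emph{Step 2: A comparison of lengths.}
Let $u$ and $u'$ be the unit vectors in the directions $(0,1)$ and $(1,s')$. Let $\lambda$ be the linear functional with $\lambda(u)=\lambda(u')=1$. Call a vector \emph{steep} if it points to the right and has slope greater than $s'$. The line $\lambda=1$ meets the unit circle exactly at $u$ and $u'$. Thus, for $v\neq0$,
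\begin{equation}
\label{eq:lambda}
\begin{aligned}
|v|&<\lambda(v) &&\text{if $v$ is steep},\\
|v|&=\lambda(v) &&\text{if $v$ has direction $u$ or $u'$},\\
|v|&>\lambda(v) &&\text{otherwise}.
\end{aligned}
\end{equation}

\smallskip\noindent\emph{Step 3: $H$ has no steep edge.}
Suppose that it has one. Let $z=(x_z,y_z)$ be the end of the last steep edge of $H$, and let $L'$ be the line of that edge. By \eqref{eq:lambda}, the part of $Q$ from $z$ to $a$ has length at least $\lambda(a-z)$. Consider instead the graph of
\[
\eta=\min\bigl\{\max\{L',\varphi\},\,\Gamma\bigr\}\qquad\text{on }[x_z,x_i],
\]
followed by the part of aisle $i$ from there up to $a$. This path starts at $z$. It lies in $G$, because each piece of $\eta$ is on $\Gamma$, on the front wall, or on $L'\cap D$.

The function $\varphi$ is convex on this interval and $\varphi(x_z)\le L'(x_z)$. Wherever $\varphi>L'$, its slope therefore exceeds that of $L'$. So every piece of $\eta$ has slope at least $s'$. The first piece is steep, because $z$ is strictly below $L$. By \eqref{eq:lambda}, the new path has length less than $\lambda(a-z)$. This is impossible, since $Q$ is a shortest path.

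\smallskip\noindent\emph{Step 4: Moving the transit.}
By Step 3 and \eqref{eq:lambda}, $HS$ has length at least $\lambda(a-p)$. Let $Q'$ go from $p$ up aisle $i-1$ to $\Gamma$, and then along $\Gamma$ to $a$. By \eqref{eq:lambda}, $Q'$ has length at most $\lambda(a-p)$. As $HS$ is shortest, both bounds are equalities, and every edge of either path has direction $u$ or $u'$. In particular $s=s'$. Since $u$ and $u'$ are linearly independent, the two paths travel the same length in direction $u$. Hence $Q'H'$ is a shortest path whose moment is smaller than that of $Q$ by the length of $S$.

\medskip\noindent\emph{Case 2: $s>s'$.}
Rotate the warehouse by a half-turn and reverse $Q$. The transit again runs upward and is entered from the left, now with incoming slope $s'$ and outgoing slope $s$. Case 1 gives $s=s'$, so this case does not occur.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:planar}]
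Choose a minimal tour subgraph $T$ of least moment, and let $S$ be a connecting double edge of $T$. Lemma~\ref{lem:free} gives a replaceable shortest path $HSH'$. If neither end of $S$ were a bend, Lemma~\ref{lem:slide} would give a minimal tour subgraph of smaller moment. So $S$ ends at a bend.

Suppose that two connecting double edges share an end. Their union is a doubled subpath of an aisle with three vertices that meet cross edges of $T$. Choose one such cross edge at each vertex. Two of the three lie on the same side of the aisle. Applying Lemma~\ref{lem:free} to these two edges and the subpath between them contradicts the first claim of Lemma~\ref{lem:slide}. Each bend is therefore an end of at most one connecting double edge, and $T$ has at most $r$ of them.

Finally, let $r=0$. Among the shortest paths between two given locations, choose one of least moment. If it had a transit, we could apply Lemma~\ref{lem:slide} to the subpath from the last location before the transit to the first location after it, and reduce the moment. So the path is direct. Thus (i) holds, and Theorem~\ref{thm:general} gives the other conditions.
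\end{proof}

\subsection{Sharpness}

If two locations $p,q$ are joined by a unique shortest path, then the only minimal tour subgraph for $\{p,q\}$ is this path doubled. Its transits are connecting double edges. We use this observation in each of the remaining examples.

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
(a) Place aisles of length $1/(2r)$ at $x=0,1,\dots,r+1$, and let the two walls provide the only cross-aisles, as in Figure~\ref{fig:zigzag}. On $[j,j+1]$ with $j$ even, the front wall has slope $-1$, while the back wall has slope $1$ on the first half and $-3$ on the second. For $j$ odd, the back wall has slope $1$, while the front wall has slope $-1$ on the first half and $3$ on the second. There is one reflex corner on each of the $r$ inner aisles, and there are no other bends.

In each strip the straight wall has length $\sqrt2$, and the other wall has length $(\sqrt2+\sqrt{10})/2>\sqrt2+1/2$. Let $p$ be the left end of the first straight wall and $q$ the right end of the last. Exactly one path from $p$ to $q$ crosses every strip on its straight wall. It passes through all $r$ inner aisles and has length $(r+1)\sqrt2+1/2$. Every other path is longer, so the unique shortest path has $r$ transits.

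\smallskip
(b) By symmetry, let $z$ be a reflex corner on the back wall, with wall slopes $s_-<s_+$ to its left and right. Fix $s$ with $s_-<s<s_+$ and a small $\delta>0$. Let $b$ be the point at distance $\delta$ below $z$. Besides the walls, use one cross-aisle, the maximal segment of slope $s$ in $F$ through $b$. Place aisles at both ends of the floor, through every reflex corner, and at horizontal distance $\delta$ on either side of $z$. Let $p$ be the point of the added cross-aisle on the aisle just left of $z$, and let $q$ be the point of the back wall on the aisle just right of $z$.

The path $p,b,z,q$ has length $O(\delta)$, so for small $\delta$ a shortest path from $p$ to $q$ does not reach the front wall. It never returns to an aisle, so it crosses the two narrow strips once each, with slopes $t_1\in\{s_-,s\}$ and $t_2\in\{s,s_+\}$. Let $h$ be the height of $q$ minus the height of $p$. The path travels at least $h-\delta(t_1+t_2)$ in aisles, and so its length is at least
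\[
h+\delta\bigl(\gamma(t_1)+\gamma(t_2)\bigr),
\qquad \gamma(t)=\sqrt{1+t^2}-t .
\]
As $\gamma$ is strictly decreasing, this bound is smallest only for $(t_1,t_2)=(s,s_+)$. The path $p,b,z,q$ attains it. This path is therefore the unique shortest one, and $bz$ is a transit.
\end{proof}

Two further examples mark the limits of Theorem~\ref{thm:planar}. First, the aisles must be parallel. On the parallelogram with corners $(-2,0)$, $(3,0)$, $(2,1)$ and $(-3,1)$, let the horizontal sides be cross-aisles, and let the two slanted sides and the vertical chord at $x=0$ be aisles. The unique shortest path from $(-2,0)$ to $(2,1)$ uses this chord as a transit.

Second, the result of \cite{boundary} on boundary subaisles does not extend to slanted cross-aisles. On the floor $[0,4]\times[0,5]$ with aisles at $x=0$ and $x=4$, add a cross-aisle from $(0,1)$ to $(4,4)$. The unique shortest path from $(4,1)$ to $(0,2)$ follows the front wall. The boundary subaisle from $(0,0)$ to $(0,1)$ must therefore be traversed twice, although this double edge is not connecting.

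\section{Conclusion}

Connecting double traversals can be avoided whenever every two locations are joined by a direct shortest path, and the converse holds when shortest paths are unique. In planar warehouses they can be confined to the bends, with at most one for each.

As a consequence, the simplification of \cite{vertical} is available in every layout satisfying condition (i), including planar warehouses without bends. Consider a minimal tour subgraph with no connecting double edge, and fix its cross edges. Parity determines which stretches of each aisle are walked once. Every other stretch between consecutive vertices that meet these cross edges is served from its ends, omitting a largest gap, and the outer stretches are served as far as their last picks. An exact method for these layouts therefore needs to search only over cross edges.

We leave open an exact criterion for condition (iv) in multi-block layouts where condition (i) fails and shortest paths are not unique.

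\end{document}
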